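# Exact Approximation Order of Sobolev Functions by Two-Hidden-Layer tanh Networks: Uniform Residual Bounds for PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for *Physics-Informed Neural Networks* (PINNs) rest on approximating a function together with its derivatives. For `tanh` networks with two hidden layers of width at most $N$, Girault et al. bound the $W^{k,2}$ error on $f\in W^{m,2}$ by $O(N^{-(m-k)/d}\ln^kN)$. We prove that, in dimension $d\ge2$, two hidden layers of polynomially related widths $N_1,N_2$ achieve the error $O((N_1N_2\ln N)^{-(m-k)/d})$, where $N=\max(N_1,N_2)$. The weights are polynomially bounded, and the bound holds for every compact embedding $W^{m,p}\subset W^{k,q}$, including $q>p$. We also prove a matching lower bound that leaves the weights of both hidden layers unrestricted. As a consequence, the Navier-Stokes residuals can be made uniformly small under $L^2$-based regularity, with much narrower networks.

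**Keywords:** Sobolev approximation · Nonlinear approximation · Two hidden layers · `tanh` networks · PINNs.

## 1 Introduction

A PINN [19] solves a partial differential equation (PDE) by minimizing the residual of that equation over a class of neural networks. Its accuracy depends on the optimizer, on the sampling of the residual, and on the capacity of the class. This paper concerns the last of these, the *approximation error*. Residuals contain derivatives, so this error has to be measured in Sobolev norms, and a smooth activation such as `tanh` is the natural choice. Below, $m$ is the smoothness of the target, $k$ the order of the norm, $d$ the dimension and $N$ the width. Earlier results concern either (a) one or two hidden layers or (b) deeper networks.

In case (a), Mhaskar [16] obtained the rate $N^{-m/d}$ with one hidden layer, and Fu and Wang [10] obtain the exponent $(m-k)/d$ with fixed sigmoidal dictionaries. For two hidden `tanh` layers, De Ryck et al. [8,9] gave explicit bounds in Sobolev norms. Girault et al. [11] tightened them. Their main theorem, which is our starting point, gives the order $N^{-(m-k)/d}\ln^kN$.

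In case (b), the exponent can be doubled. For smooth activations and targets in $W^{m,\infty}$, Liu et al. [13] reach $N^{-2m/d}$ in $L^\infty$ with six hidden layers. Yang and He [22] reach $(N/\ln N)^{-2(m-k)/d}$ in $W^{k,\infty}$ at a sufficiently large constant depth. For ReLU networks of sufficiently large constant depth and $k=0$, Nagler [17] proves the exact order $(N^2\ln N)^{-m/d}$ on Hölder balls. Yang [23], following Siegel [20], proves the rate $N^{-2m/d}$ for all compact embeddings $W^{m,p}\subset L^q$. These ReLU upper bounds transfer to other activations at a constant cost in width and depth [25], but without control of derivatives.

We show that two hidden `tanh` layers achieve the doubled exponent, the logarithmic gain, all derivative orders and all compact embeddings at once. We make three contributions:

1. We determine the **exact approximation order** $(N_1N_2\ln N)^{-(m-k)/d}$ of two-hidden-layer `tanh` networks for every compact embedding $W^{m,p}\subset W^{k,q}$.
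2. We prove a **one-sided interpolation theorem** for one hidden layer on arbitrary graded meshes. It lets one neuron of the second layer produce many windows at prescribed places, however clustered, and nothing elsewhere.
3. We derive **uniform bounds on the Navier-Stokes residuals** from $W^{m,2}$ regularity.

After the background in sec. 2, sec. 3 states the bounds and deduces the main one from a result on sums of windows. That result is proved in sec. 4, using the interpolation theorem of sec. 5. The appendices contain a decomposition lemma and the proof of the lower bound.

## 2 Background and Notations

### 2.1 PINNs and Sobolev Norms

Our running example is the incompressible Navier-Stokes system with velocity $u$, pressure $\varpi$ and Reynolds number $\mathrm{Re}$. For networks $\hat u,\hat\varpi$, its residuals are
$$\widehat R_1=\partial_t\hat u+(\hat u\cdot\nabla)\hat u+\nabla\hat\varpi-\mathrm{Re}^{-1}\nabla^2\hat u,\qquad \widehat R_2=\nabla\cdot\hat u .$$
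Energy estimates give regularity in $W^{m,2}$, whereas a bound valid at every collocation point requires approximation in $W^{2,\infty}$. Applying a result for Hölder targets through the Sobolev embedding loses $d/2$ derivatives. To avoid this loss, the network must refine its resolution at places that depend on the target.

In [8,9,11], each cube of a uniform grid has its own neurons in the second layer. Here the windows have many scales and arbitrary positions, and each neuron of the second layer produces up to about $N_1\ln N$ of them.

### 2.2 Notations

A *neuron* is a function $x\mapsto\tanh(w\cdot x+b)$. We write $\mathcal N(N_1,N_2;B)$ for the set of functions
$$x\mapsto c_0+\sum_{1\le j\le N_2}c_j\tanh\Big(b_j'+\sum_{1\le i\le N_1}a_{ji}\tanh(w_i\cdot x+b_i)\Big)$$
whose parameters are at most $B$ in absolute value. The bounds $N_1,N_2$ need not be integers. Adding two networks adds their widths. We also use:

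- $D^{\mathfrak a}$: partial derivative with multi-index $\mathfrak a$,
- $W^{m,p}$: the usual Sobolev space, and $\mathcal Fg(\xi)=\int g(x)e^{-i\xi\cdot x}dx$,
- $Q=[-1,1]^d$, and $B(x,u)$: open Euclidean ball,
- $y=(y',y_d)$, where $y_d$ is called the *height* of $y$,
- *site*: a point of $\mathbb Z^d$,
- *$\rho$-separated set*: a set whose distinct points are at distance at least $\rho$,
- $\chi$: a fixed function in $C_c^\infty(B(0,\frac12))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\frac14)$.

The positive constants $C,c$ may change from line to line. They depend only on the parameters fixed at the start of the statement being proved.

## 3 Exact Approximation Order for Sobolev Functions

### 3.1 General Bound for Two Hidden Layers

**Theorem 1.** *Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $m>K\ge0$ be integers, let $0<\kappa\le1$, and let $1\le p,q\le\infty$ satisfy*
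$$m-K>d\,(1/p-1/q).\tag{1}$$
*There is a constant $C$ with the following property. For all $N\ge2$, all $N_1,N_2\in[N^\kappa,N]$ and all $f$ with $\|f\|_{W^{m,p}(\Omega)}\le1$, some $\hat f\in\mathcal N(N_1,N_2;N^C)$ satisfies*
$$\|f-\hat f\|_{W^{k,q}(\Omega)}\le C\,(N_1N_2\ln N)^{-(m-k)/d}\qquad\text{for all }0\le k\le K.\tag{2}$$

Condition (1) says exactly that $W^{m,p}(\Omega)$ embeds compactly in $W^{K,q}(\Omega)$. The setting of [11, thm. 1] is $p=q=2$. Compared with that theorem, the product of the widths replaces the second width, and the logarithm becomes a gain. If $m-K>d/2$, the same targets are also approximated in $W^{k,\infty}$ at the same rate. Unlike those of [11], our constants are not explicit. Table 1 compares thm. 1 with the other results mentioned above.

Table 1: Approximation orders at width $N$ and fixed depth.

| Reference | Activation | Hidden layers | Target, norm | Error |
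|---|---|---|---|---|
| [8,11] | `tanh` | 2 | $W^{m,2}$, $W^{k,2}$ | $N^{-(m-k)/d}\ln^kN$ |
| [13] | smooth | 6 | $W^{m,\infty}$, $L^\infty$ | $N^{-2m/d}$ |
| [22] | smooth | $O(1)$ | $W^{m,\infty}$, $W^{k,\infty}$ | $(N/\ln N)^{-2(m-k)/d}$ |
| [23] | ReLU | $O(1)$ | $W^{m,p}$, $L^q$ | $N^{-2m/d}$ |
| [17] | ReLU | $O(1)$ | $W^{m,\infty}$, $L^\infty$ | $(N^2\ln N)^{-m/d}$ |
| thm. 1 | `tanh` | 2 | $W^{m,p}$, $W^{k,q}$ | $(N^2\ln N)^{-(m-k)/d}$ |

*Remark 1.* The bound of [11] involves only the seminorm $|f|_{W^{m,p}}$. If this seminorm is nonzero, $N$ is large and the weight bound is dropped, then (2) also holds for unnormalized $f$ with the factor $|f|_{W^{m,p}}$ on the right. Indeed, the Bramble-Hilbert lemma lets us subtract a polynomial of degree less than $m$. A shallow `tanh` network of fixed width approximates this polynomial arbitrarily well in $W^{K,\infty}$ [9, sec. 3]. The map $z\mapsto\theta^{-1}\tanh(\theta z)$, with $\theta$ small, passes it through the second layer.

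The proof of thm. 1 uses two results from sec. 4. Lemma 1 expands $f$ in dilates and translates of one window $\psi$, and thm. 4 realizes sums of translates of $\psi$. We connect them by a level-dependent quantization, as in [20,23].

*Proof.* If $p>q$, replace $p$ by $q$. If then $p=\infty$, replace $p$ by $2d$. We may thus assume $p\le q$ and $p<\infty$. After a translation and a dilation, $\Omega\subset\frac12Q$. Extend $f$ to $W^{m,p}(\mathbb R^d)$. After dividing $f$ by a constant, lem. 1 gives
$$f=\sum_{\ell\ge0}\sum_{\nu\in\mathbb Z^d}c_{\ell\nu}\,\psi(2^\ell\cdot-\nu),\qquad \|c_\ell\|_{p}\le E_\ell:=2^{-\ell(m-d/p)}.$$
For bounded $N$ we can take $\hat f=0$, so assume that $N$ is large. It suffices to achieve widths $CN_1$ and $CN_2$, since we can then apply the result to $N_1/C$, $N_2/C$ and $\kappa/2$.

Put $n=N_1N_2\ln N$ and $\mu=1/p-1/q$, and define the integer $\ell_0$ by $2^{d\ell_0}\le n<2^{d(\ell_0+1)}$. By (1), we can fix $\eta>0$ with
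$$m-K-(d+\eta)\mu\ge\eta,\qquad \eta\le\frac1{(m+1)p+2}.$$

*Quantization.* Write $j=|\ell-\ell_0|$ and set
$$\Delta_\ell=2^{-m\ell_0-j}\quad(\ell<\ell_0),\qquad \Delta_\ell=E_\ell\,2^{(\eta j-d\ell_0)/p}\quad(\ell\ge\ell_0).$$
Let $z_{\ell\nu}$ be the integer obtained by rounding $c_{\ell\nu}/\Delta_\ell$ toward zero. We replace $c_\ell$ by $\Delta_\ell z_\ell$ and bound the resulting $W^{k,q}(\Omega)$ error using (5) below.

For $\ell<\ell_0$, the error is at most $C2^{\ell k}\Delta_\ell\le C2^{-\ell_0(m-k)-j}$. For $\ell\ge\ell_0$, interpolation gives $\|c_\ell-\Delta_\ell z_\ell\|_q\le\Delta_\ell^{1-p/q}E_\ell^{p/q}$, so the error is at most
$$C2^{\ell(k-d/q)}E_\ell2^{(\eta j-d\ell_0)\mu}=C2^{-\ell_0(m-k)-j(m-k-(d+\eta)\mu)}\le C2^{-\ell_0(m-k)-\eta j}.$$
The sum over all levels is at most $Cn^{-(m-k)/d}$.

For $\ell\ge\ell_0$ we have $\|z_\ell\|_p^p\le n2^{-\eta j}$. Hence $z_\ell=0$ unless $2^\ell\le N^C$.

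Put $M_\ell=\max(2^\ell,2^{(\ell+\ell_0)/2})$, so that $M_\ell\ge N^{\kappa/(2d)}$, and discard the sites $\nu\notin M_\ell Q$. For these sites, $|2^\ell x-\nu|\ge M_\ell/2$ on $\Omega$. Since $\psi$ is a Schwartz function, their total contribution in $W^{K,\infty}(\Omega)$ is smaller than any fixed negative power of $N$.

*Binary digits.* Let $S^\pm_{\ell,i}$ consist of the sites $\nu\in M_\ell Q$ for which $\pm z_{\ell\nu}>0$ and $2^i$ occurs in the binary expansion of $|z_{\ell\nu}|$. It remains to approximate
$$\sum_{\ell,i,\pm}\pm\,2^i\Delta_\ell\sum_{\nu\in S^\pm_{\ell,i}}\psi(2^\ell x-\nu).\tag{3}$$
We claim that
$$|S^\pm_{\ell,i}|\le3^dn\,2^{-\eta(i+j)}.\tag{4}$$
For $\ell\ge\ell_0$, this follows from $|S^\pm_{\ell,i}|\le2^{-i}\|z_\ell\|_p^p$. For $\ell<\ell_0$, that inequality gives the bound $n2^{(m+1)pj-i}$, and counting sites gives the bound $(3M_\ell)^d\le3^dn2^{-j}$. The geometric mean of the two, with weights $\eta$ and $1-\eta$, gives (4).

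*Networks.* Consider a nonempty set $S^\pm_{\ell,i}$ and put $u=1+i+j$. By (4), $u\le C\ln N$. Choose
$$n_1=C_0N_1u^{-7},\qquad n_2=N_2u^{-3},\qquad t=(d+10)u.$$
For a large constant $C_0$, (4) gives $|S^\pm_{\ell,i}|\le n_1n_2\ln N$. Moreover, $M_\ell^d\le2^{dj}n\le2^tn_1n_2\ln N$.

Thus thm. 4 applies with $M=M_\ell$, with $\kappa/2$ in place of $\kappa$, and with any sufficiently large $A$. It gives a network of widths $CN_1u^{-3}$ and $CN_2u^{-3}$. We evaluate this network at $2^\ell x\in M_\ell Q$ and substitute it for the inner sum in (3).

Since $\sum_{i,j\ge0}(1+i+j)^{-3}<\infty$, the total widths are at most $CN_1$ and $CN_2$. The number of terms and the factors $2^{\ell K}$ and $2^i\Delta_\ell\le E_\ell$ are bounded by powers of $N$ that do not depend on $A$. For $A$ large, the substitution therefore costs at most $n^{-m/d}$ in $W^{K,\infty}(\Omega)$. All parameters are at most $N^C$. □

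### 3.2 Optimality and Instantiation for Two Choices of Widths

The next result, proved in appendix B, shows that (2) is sharp, logarithm included.

**Theorem 2.** *Let $\Omega$ be as in thm. 1, $m>k\ge0$ and $A\ge1$. There is $c>0$ with the following property. For all $N\ge2$ and all integers $1\le N_1,N_2\le N$, some $f$ with $\|f\|_{W^{m,\infty}(\Omega)}\le1$ satisfies*
$$\|f-F\|_{W^{k,1}(\Omega)}\ge c\,(N_1N_2\ln N)^{-(m-k)/d}$$
*for every $F\in\mathcal N(N_1,N_2;\infty)$ whose output weights obey $|c_j|\le\exp(N^A)$.*

Since $\Omega$ is bounded, this lower bound carries over to all $p$ and $q$.

**Corollary 1.** *Under the hypotheses of thm. 1, for $0\le k\le K$ and $N^C\le B\le\exp(N^A)$,*
$$\sup_{\|f\|_{W^{m,p}(\Omega)}\le1}\ \inf_{F\in\mathcal N(N_1,N_2;B)}\|f-F\|_{W^{k,q}(\Omega)}\asymp(N_1N_2\ln N)^{-(m-k)/d}.$$

In [11], cubes of side $\delta$ lead to widths of order $\delta^{-1}$ and $\delta^{-d}$, and to an error of order $\delta^{m-k}\ln^k(1/\delta)$. Substituting in thm. 1 gives the gain at equal size and at equal accuracy.

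**Corollary 2.** *Let $0<\delta\le1/2$ and let $f$ be as in thm. 1.*

- *Widths $\delta^{-1}$ and $\delta^{-d}$ give an error of at most $C\delta^{(1+1/d)(m-k)}(\ln(1/\delta))^{-(m-k)/d}$.*
- *Two layers of width $\delta^{-d/2}(\ln(1/\delta))^{-1/2}$ give an error of at most $C\delta^{m-k}$.*

### 3.3 Impact on PINNs: Uniform Navier-Stokes Residuals

**Theorem 3.** *Let $\Omega=(0,1)^{d-1}\times(0,T)$ and $m>2+d/2$. Let $u\in W^{m,2}(\Omega)^{d-1}$ and $\varpi\in W^{m-1,2}(\Omega)$ solve the Navier-Stokes equations with initial value $u_0$. For $N_1,N_2$ as in thm. 1, put $n=N_1N_2\ln N$. There are networks $\hat u_1,\dots,\hat u_{d-1},\hat\varpi\in\mathcal N(N_1,N_2;N^C)$ such that*
$$\|\widehat R_1\|_{L^\infty}\le Cn^{-\frac{m-2}d},\qquad\|\widehat R_2\|_{L^\infty}\le Cn^{-\frac{m-1}d},\qquad\|u_0-\hat u(\cdot,0)\|_{L^\infty}\le Cn^{-\frac md},$$
*where $C$ also depends on $\mathrm{Re}$ and on the norms of $u$ and $\varpi$.*

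*Proof.* Apply thm. 1 with $(p,q)=(2,\infty)$ to each $u_l$ with $K=2$, and to $\varpi$ with smoothness $m-1$ and $K=1$. Subtract the equations from the residuals. The linear terms and the initial error are bounded directly by (2). The remaining term is $((\hat u-u)\cdot\nabla)u+(\hat u\cdot\nabla)(\hat u-u)$. It is $O(n^{-(m-1)/d})$, because $\nabla u$ and $\hat u$ are uniformly bounded. □

For comparison, [11, thm. 2] bounds $\widehat R_1$ in $L^2$ by $O(N^{-(m-2)/d}\ln^2N)$ at width $N$. At the same width, thm. 3 gives $O((N^2\ln N)^{-(m-2)/d})$ at every point.

## 4 Sums of Windows in Two Hidden Layers

Our window is the Schwartz function
$$\psi(y)=1-\tanh(\epsilon^2|y|^2),$$
where $\epsilon\in(0,1]$ is a constant. Its decay gives, for $1\le q\le\infty$ and $\ell\ge0$,
$$\Big\|\sum_\nu c_\nu\psi(2^\ell\cdot-\nu)\Big\|_{W^{k,q}(\mathbb R^d)}\le C2^{\ell(k-d/q)}\|c\|_q.\tag{5}$$
Expansions in such functions are classical, see for instance [12]. Appendix A proves the version we need.

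**Lemma 1.** *Let $m\ge1$ and $1\le p<\infty$. For a suitable $\epsilon$, every $f\in W^{m,p}(\mathbb R^d)$ has an $L^p$-convergent expansion $f=\sum_{\ell\ge0}\sum_\nu c_{\ell\nu}\psi(2^\ell\cdot-\nu)$ with $\|c_\ell\|_p\le C2^{-\ell(m-d/p)}\|f\|_{W^{m,p}}$.*

The main result of this section realizes any sum of $n_1n_2\ln N$ windows. The parameter $t$ measures how sparse their centers are, on a logarithmic scale.

**Theorem 4.** *Fix $d\ge2$, $K\ge0$, $\epsilon,\kappa\in(0,1]$ and $A\ge1$, and let $N$ be sufficiently large. Let $n_1,n_2\in[N^\kappa,N^A]$ and $M\in[N^{\kappa/d},N^A]$, let $t\ge1$ be an integer, and let $S\subset\mathbb Z^d\cap MQ$. Assume that*
$$|S|\le n_1n_2\ln N,\qquad M^d\le2^tn_1n_2\ln N.$$
*Then some $F\in\mathcal N(Ct^4n_1,Cn_2;N^C)$ satisfies*
$$\Big\|F-\sum_{\nu\in S}\psi(\cdot-\nu)\Big\|_{W^{K,\infty}(MQ)}\le N^{-A}.$$

Sharing a neuron of the second layer among many points is familiar from memorization results such as [24]. Here that neuron must also have the right shape near each point and be negligible on the rest of the cube.

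### 4.1 Adaptive Meshes and Wells

This subsection and sec. 5 hold for every $d\ge1$. We use coverings of Whitney type.

**Definition 1 (Mesh).** *Let $\delta:\mathbb R^d\to[h,M]$ be 1-Lipschitz, with $h>0$. Choose a maximal family $z_1,\dots,z_I\in MQ$ such that the balls $B(z_i,\delta_i/20)$ are disjoint, where $\delta_i=\delta(z_i)$. The balls $B_i=B(z_i,\delta_i/2)$ form a* mesh *of $MQ$ of* size *$I$ and* floor *$h$. A set $X\subset MQ$ is* admissible *if each $B_i$ contains at most one of its points.*

For $x\in MQ$, maximality gives an $i$ with
$$|x-z_i|<(\delta(x)+\delta_i)/20\le(2\delta_i+|x-z_i|)/20.$$
Hence the balls $B(z_i,\delta_i/8)$ cover $MQ$, and admissible sets are $h/4$-separated. If $B_i$ meets $B_j$, then $|\delta_i-\delta_j|\le(\delta_i+\delta_j)/2$, so $\delta_j/\delta_i\in[1/3,3]$. By comparing volumes, each $B_i$ meets at most $C(d)$ others.

**Lemma 2.** *Let $Y\subset MQ$ be finite, $J\ge1$ and $0<h\le H\le M$. Assume that every ball of radius $h$ contains at most $J$ points of $Y$. Then there is a mesh of floor $h$ and size*
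$$I\le C(d)\Big((M/H)^d+\frac{|Y|}J\ln\frac{eH}h\Big),$$
*and a partition of $Y$ into at most $I$* cells*, each with at most $J$ points and diameter at most $H$. The cells can be colored with $C(d)$ colors so that any selection of at most one point from each cell of one color is admissible.*

*Proof.* Take $\delta(x)=\min\{H,\sup\{u:|Y\cap B(x,u)|\le J\}\}$. This function is 1-Lipschitz with values in $[h,H]$, and each $B_i$ contains at most $J$ points of $Y$.

At most $C(M/H)^d$ indices have $\delta_i=H$. Now consider the indices with $\delta_i<H$ and $u\le\delta_i<2u$. Each ball $B(z_i,2u)$ contains more than $J$ points of $Y$. These balls have bounded overlap, because their centers are $u/10$-separated. So there are at most $C|Y|/J$ such indices. Summing over $u=h,2h,4h,\dots$ bounds $I$.

Form the cells by assigning each point of $Y$ to one ball $B_i$ containing it. Color the balls greedily so that two balls meeting a common ball of the mesh receive different colors. □

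The first layer will produce functions with quadratic wells at the points of any admissible set.

**Lemma 3.** *Fix $K\ge0$ and an even integer $r\ge\max(K,2)$. For each mesh of $MQ$ with size $I$ and floor at least $1$, there are at most $CI$ neurons, with parameters at most $CM$, that have the following property.*

*Let $8\le\zeta\le\rho\le M$, let $X$ be admissible and $\rho$-separated, and let $P(y)$ be $|y|^2$ or $|y'|^2$. Then some affine combination $v$ of these neurons, with coefficients and $W^{K,\infty}(MQ)$ norm at most $CM^C$, satisfies on $MQ$:*

$[\mathcal W_1]$ *$v\ge0$, and if $v(y)<\rho^2$, then some $a\in X$ has $|y-a|<\rho/2$ and $P(y-a)\le v(y)$;*

$[\mathcal W_2]$ *if $a\in X$, $|y-a|\le2\rho/\zeta$ and $|\mathfrak a|\le K$, then $|D^{\mathfrak a}(v-P(\cdot-a))(y)|\le CM^{2d}\zeta^{-r}$.*

*Proof.* Define
$$G(y)=\rho^2+\sum_{a\in X}\chi\Big(\frac{y-a}\rho\Big)\big(P(y-a)-\rho^2\big).$$
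The summands have disjoint supports. We have $G\ge P(\cdot-a)$ on $B(a,\rho/2)$, with equality on $B(a,\rho/4)$, and $G=\rho^2$ outside the balls $B(a,\rho/2)$.

The function $g(x)=G(Mx)-\rho^2$ is supported in $2Q$, and $\|g\|_{W^{r+2d,2}}\le C\rho^2(M/\rho)^{r+2d}$. Apply thm. 5 to $g$, with the mesh and $X$ divided by $M$. Call the result $v_0$, and set $v(y)=\rho^2+v_0(y/M)$.

Then $v\ge G$ on $MQ$, which gives $[\mathcal W_1]$. In the range of $[\mathcal W_2]$ we have $G=P(\cdot-a)$ and
$$|D^{\mathfrak a}(v-G)(y)|\le C\rho^2(M/\rho)^{r+2d}M^{-r}(2\rho/\zeta)^r\le CM^{2d}\zeta^{-r}.$$
The remaining bounds follow from those in thm. 5 and from $I\le CM^d$. □

### 4.2 Construction of the Second Layer

Step 2 below places one window per cell with each neuron. Steps 3 to 5 gain the logarithm by placing a whole pattern of windows per cell. Grouping short blocks by their pattern is an idea from Lupanov's circuit synthesis [14].

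*Proof (thm. 4).* Put $\zeta=\lceil N^{\kappa/(8d)}\rceil$. Fix an even $r\ge\max(K,2)$, depending only on $d,K,\kappa,A$, such that $M^{2d}\zeta^{K-r}\le N^{-2A-1}$.

*Step 1: one neuron.* Say that a smooth function $Z$ *carries* a $2\zeta$-separated set $T\subset S$ if $\|Z\|_{W^{K,\infty}(MQ)}\le N^C$ and, on $MQ$:

(a) $Z(y)<\zeta^2$ implies $\operatorname{dist}(y,T)<\zeta$;

(b) $|D^{\mathfrak a}(Z-|\cdot-\nu|^2)|\le CM^{2d}\zeta^{-r}$ on $B(\nu,\zeta)$, for $\nu\in T$ and $|\mathfrak a|\le K$.

In that case,
$$\Big\|1-\tanh(\epsilon^2Z)-\sum_{\nu\in T}\psi(\cdot-\nu)\Big\|_{W^{K,\infty}(MQ)}\le CN^{-2A-1}.$$
Indeed, on $B(\nu,\zeta)$ the derivatives of positive order of $|y-\nu|^2$ are at most $2\zeta$. By (b) and the chain rule, $1-\tanh(\epsilon^2Z)$ differs there from $\psi(\cdot-\nu)$ by at most $CM^{2d}\zeta^{K-r}$, derivatives included. The other windows contribute at most $N^Ce^{-\epsilon^2\zeta^2}$. Outside these balls, (a) gives this last bound for all terms.

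It therefore suffices to partition $S$ into at most $Cn_2$ sets, each carried by an affine combination of one common family of $Ct^4n_1$ neurons, with all parameters at most $N^C$.

*Step 2: arbitrary sets.* Let $S'\subset S$. A ball of radius $4\zeta^2$ contains at most $(9\zeta^2)^d\le n_2$ sites. Apply lem. 2 with $Y=S'$, $J=n_2$, $h=4\zeta^2$ and $H=M$.

For each color and each $l\le n_2$, collect the $l$-th point of every cell of that color that has one. This partitions $S'$ into at most $Cn_2$ admissible, $\zeta^2$-separated sets. Each is carried by the function given by lem. 3 with $\rho=\zeta^2$ and $P(y)=|y|^2$. The number of neurons in the first layer is at most
$$C\big(1+|S'|\ln N/n_2\big).\tag{6}$$
This proves the theorem when $t>\sqrt{\ln N}$, and also when $|S|\le n_1n_2/\ln N$. From now on, assume that $t\le\sqrt{\ln N}$ and $(3M)^d\ge|S|>n_1n_2/\ln N$.

*Step 3: patterns.* Define
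$$\tau=\Big\lfloor\frac{\ln\zeta}{2t}\Big\rfloor,\quad\lambda=2^t\tau,\quad s=\zeta^2\lceil M/n_1\rceil,\quad\rho=\zeta^2s,\quad H=Mn_1^{-1/d},\quad h=2^{-t}H.$$
For large $N$,
$$\tau\ge c\ln N/t,\qquad\lambda\le\zeta,\qquad\zeta^3\rho\le h.\tag{7}$$
The first two inequalities follow from $t\le\sqrt{\ln N}$. For the third, note that $\zeta^3\rho\le2\zeta^7\max(1,M/n_1)$, whereas
$$h\ge\tfrac132^{-t}(n_2/\ln N)^{1/d},\qquad hn_1/M=2^{-t}n_1^{1-1/d}.$$
Since $d\ge2$, both right-hand sides are at least $N^{\kappa/d-o(1)}$, which exceeds $2\zeta^7$.

Partition $\mathbb Z^d$ into *blocks*, each an arithmetic progression of $\lambda$ sites with step $se_d$. Split the part of $S$ in each block into the least possible number of *chunks* of at most $\tau$ sites. A block yields at most $2^t$ chunks.

A chunk has the form $\{a+ise_d:i\in\pi\}$. Here its *anchor* $a$ is its lowest site, and its *pattern* $\pi$ is a subset of $\{0,\dots,\lambda-1\}$ with at most $\tau$ elements. The number of possible patterns is at most
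$$(e\lambda/\tau)^\tau\le e^{2t\tau}\le\zeta.$$

Let $Y$ be the set of anchors. Blocks have diameter less than $\lambda s\le h\le M$. Hence
$$|Y|\le|S|/\tau+CM^d/\lambda\le Ctn_1n_2,$$
and the number of anchors in a ball of radius $h$ is at most
$$C2^th^d/\lambda\le Ct2^{(1-d)t}n_2\le Cn_2.$$
Lemma 2, with $J=Cn_2$, gives a mesh of size $I\le Ct^2n_1$ and colored cells of anchors.

Our first layer contains the neurons of lem. 3 for this mesh. It also contains, as functions of $y_d$, the neurons of lem. 3 for the one-dimensional mesh of $[-M,M]$ with $\delta\equiv s$. There are at most $CM/s\le Cn_1$ of the latter.

*Step 4: selecting chunks.* Call the intervals $[j\rho,(j+1)\rho)$ meeting $[-M,M]$ *rows*. Fix a color and a parity of $j$. Consider only chunks whose anchors lie in cells of that color and have their heights in rows of that parity.

We remove chunks in rounds. A cell is *active* if its remaining anchors have at least $\rho\zeta^2$ distinct heights. In each round, and independently for each row $j$ of the chosen parity, draw uniformly a pair $(\xi_j,\pi_j)$ consisting of an integer in the row and a pattern. A chunk with anchor $a$ and pattern $\pi$ is *hit* if $(a_d,\pi)=(\xi_j,\pi_j)$ for some $j$.

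Suppose that an active cell has $u_j$ distinct remaining heights in row $j$. The probability that none of its remaining chunks is hit is at most
$$\prod_j\Big(1-\frac{u_j}{\rho\zeta}\Big)\le e^{-\zeta}.$$
Since $Ie^{-\zeta}<1$, some draw hits a chunk in every active cell. Fix such a draw and remove one hit chunk from each active cell. After at most $J$ rounds, no cell is active.

Over all colors and both parities, there are at most $Cn_2$ rounds. A cell has at most $(2H)^{d-1}$ anchors of any given height. By (7), the number of sites never removed is therefore at most
$$2I\rho\zeta^2(2H)^{d-1}\tau\le Ct^2\tau M^d/\zeta\le n_1n_2/\ln N.$$
By (6), step 2 handles these sites with $Cn_1$ further neurons and $Cn_2$ further sets.

*Step 5: one neuron per round.* Let $T$ be the union of the chunks removed in one round, and let $X$ be the set of their anchors. The set $X$ is admissible, hence $\rho$-separated by (7). It follows that $T$ is $2\zeta$-separated.

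Distinct $\xi_j$ differ by more than $\rho$, because their rows have the same parity. Therefore
$$\Xi=[-M,M]\cap\bigcup_j\{\xi_j+is:i\in\pi_j\}$$
is $s$-separated, and it is admissible for the one-dimensional mesh.

Let $v$ be given by lem. 3 for $X$, the radius $\rho$ and $P(y)=|y'|^2$. Let $\tilde v$ be given by lem. 3 in dimension one for $\Xi$, the radius $s$ and $P(y_d)=y_d^2$. We claim that $Z(y)=v(y)+\tilde v(y_d)$ carries $T$.

For (b), let $\nu\in T$ have anchor $a$, and let $|y-\nu|<\zeta$. Then $\nu'=a'$ and $\nu_d\in\Xi$. Moreover, $|y-a|\le\lambda s+\zeta\le2\rho/\zeta$ and $|y_d-\nu_d|\le2s/\zeta$. So $[\mathcal W_2]$ applies to both terms of $Z$, and (b) follows.

For (a), suppose that $Z(y)<\zeta^2$. Both terms are nonnegative, so $[\mathcal W_1]$ gives $a\in X$ and $\xi=\xi_j+is\in\Xi$, with $i\in\pi_j$, such that
$$|y-a|<\rho/2,\qquad|y'-a'|^2+(y_d-\xi)^2\le Z(y)<\zeta^2.$$
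Then $|\xi_j-a_d|<\lambda s+\zeta+\rho/2\le\rho$. Since $a_d$ is itself a drawn height, this forces $a_d=\xi_j$. The chunk anchored at $a$ therefore has pattern $\pi_j$, so $(a',\xi)\in T$. This proves (a). □

## 5 One-Sided tanh Interpolation

It remains to prove the result behind lem. 3. Throughout this section, $r\ge2$ is even, $R=r+d$ and $\beta=r+2d$. We abbreviate $\|g\|=\|g\|_{W^{\beta,2}(\mathbb R^d)}$. Constants depend only on $d$ and $r$ unless stated otherwise.

**Theorem 5.** *For every mesh of $Q$ with size $I$ and floor $h$, there are at most $CI$ neurons, with parameters at most $C/h$, that have the following property. For every admissible $X$ and every $g\in C_c^\infty(\mathbb R^d)$, some linear combination $v$ of these neurons, with coefficients at most $C\|g\|/h$, satisfies*
$$v\ge g\ \text{ on }Q,\qquad|D^{\mathfrak a}(v-g)(x)|\le C\|g\|\,|x-a|^{r-|\mathfrak a|}\quad(x\in Q,\ a\in X,\ |\mathfrak a|\le r).$$

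The neurons depend neither on $g$ nor on $X$. We first choose them to approximate well in a Hilbert norm adapted to the mesh. We then repeatedly replace the error by a smooth majorant.

The selection lemma below is a form of the lower barrier argument of Batson, Spielman and Srivastava [4]. Related variants appear in [6,7], and independent sampling gives a similar statement with an extra logarithm [1].

**Lemma 4.** *Let $\mu$ be a finite positive measure on a set $\Theta$, and let $\omega\mapsto u_\omega$ be a bounded measurable map into a separable real Hilbert space $\mathcal H$. Let $\lambda>0$ and let $D\ge1$ be an integer. Assume that an orthogonal projection $\Pi$ of rank at most $D$ satisfies $\int\|u_\omega-\Pi u_\omega\|_{\mathcal H}^2\,d\mu\le\lambda D$. Then there are $\omega_1,\dots,\omega_{10D}$ such that, for every $a\in L^2(\mu)$, one can write*
$$\int a(\omega)u_\omega\,d\mu=\sum_j\xi_ju_{\omega_j}+e,\qquad\|e\|_{\mathcal H}^2\le\lambda\|a\|_{L^2(\mu)}^2,\quad|\xi|^2\le\mu(\Theta)\|a\|_{L^2(\mu)}^2.$$

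*Proof.* Dividing $\mu$ by $\mu(\Theta)$ and multiplying $u_\omega$ and $a$ by $\mu(\Theta)^{1/2}$, we may assume $\mu(\Theta)=1$. Put $\Sigma=\int u_\omega\otimes u_\omega\,d\mu$. Call a positive invertible operator $T$ *good* if $\operatorname{tr}(\Sigma T^{-1})\le2D$.

The operator $\lambda+\Sigma$ is good. To see this, compute the trace separately on the range and on the kernel of $\Pi$, using $\Sigma(\lambda+\Sigma)^{-1}\preceq\mathrm{Id}$ on the first and $\Sigma(\lambda+\Sigma)^{-1}\preceq\Sigma/\lambda$ on the second.

Let $T$ be good, and set $\theta=1/(5D)$ and $U=T-\theta\Sigma$. The eigenvalues $\sigma_i$ of $T^{-1/2}\Sigma T^{-1/2}$ sum to at most $2D$, so $U\succeq\frac35T$. With $\sigma_i'=\sigma_i/(1-\theta\sigma_i)$ and $V=\sum_i(\sigma_i')^2$, we have
$$\operatorname{tr}(\Sigma U^{-1})=\sum_i\sigma_i'\le\min(4D,\ 2D+\theta V).$$
Furthermore,
$$\int\langle U^{-1}u_\omega,\Sigma U^{-1}u_\omega\rangle\,d\mu=V,\qquad\int\big(1+\langle u_\omega,U^{-1}u_\omega\rangle\big)\,d\mu\le5D.$$
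So for some $\omega$, the ratio of the two integrands is at least $\theta V$. By the Sherman-Morrison formula, adding $u_\omega\otimes u_\omega$ to $U$ lowers $\operatorname{tr}(\Sigma U^{-1})$ by exactly this ratio. Hence $T-\theta\Sigma+u_\omega\otimes u_\omega$ is good.

After $10D$ such steps from $\lambda+\Sigma$, positivity gives $\Sigma\preceq\lambda+\sum_ju_{\omega_j}\otimes u_{\omega_j}$. For $g=\int au_\omega\,d\mu$ and $y\in\mathcal H$, the Cauchy-Schwarz inequality then yields
$$\langle g,y\rangle^2\le\|a\|_{L^2(\mu)}^2\Big(\lambda\|y\|_{\mathcal H}^2+\sum_j\langle u_{\omega_j},y\rangle^2\Big).$$
Thus the functional $(\sqrt\lambda\,y,(\langle u_{\omega_j},y\rangle)_j)\mapsto\langle g,y\rangle$, defined on a subspace of $\mathcal H\oplus\mathbb R^{10D}$, has norm at most $\|a\|_{L^2(\mu)}$. It is represented by a vector $(e',\xi)$ of at most that norm. Take $e=\sqrt\lambda\,e'$. □

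Fix a mesh of $Q$. We equip $\mathcal H=\bigoplus_iW^{R,2}(B_i)$ with the norm
$$\|e\|_{\mathcal H}^2=\sum_i\|e\|_i^2,\qquad\|e\|_i^2=\sum_{|\mathfrak a|\le R}\delta_i^{2|\mathfrak a|-2\beta}\|D^{\mathfrak a}e\|_{L^2(B_i)}^2.$$
A function on $\mathbb R^d$ defines an element of $\mathcal H$ by restriction to the balls. Since $R-r>d/2$, the rescaled Sobolev embedding gives
$$\sup_{B_i}|D^{\mathfrak a}e|\le C\delta_i^{\beta-d/2-|\mathfrak a|}\|e\|_i\qquad(|\mathfrak a|\le r).\tag{8}$$

**Lemma 5.** *For every $\Lambda\ge1$, there are at most $C\Lambda I$ neurons, with parameters at most $C\Lambda/h$, that have the following property. Every $g\in C_c^\infty(\mathbb R^d)$ admits a linear combination $v$ of them, with coefficients at most $C(\Lambda/h)^{1/2}\|g\|$, such that $\|g-v\|_{\mathcal H}\le C\Lambda^{-1/2}\|g\|$. The constants do not depend on $\Lambda$.*

*Proof.* Let $\phi(z)=\tanh(z+1)-\tanh(z-1)$. Its Fourier transform $\mathcal F\phi(u)=2\pi\sin u/\sinh(\pi u/2)$ does not vanish on $[1,2]$. For $\omega=(w,b)$, put
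$$\phi_\omega(x)=\phi(w\cdot x-b),\qquad d\mu=(1+|w|)^{-2\beta}\,dw\,db.$$
Let $W=\Lambda/h$ and $\Theta=\{|w|\le W,\ |b|\le4\sqrt d\,W\}$. Then $\mu(\Theta)\le CW$.

*Integral representation.* We use a representation of ridgelet type [5]. Define
$$\alpha(w,b)=(2\pi)^{-d}\operatorname{Re}\int_1^2\frac{u^d\,\mathcal Fg(uw)}{\mathcal F\phi(u)}e^{iub}\,du,\qquad a=(1+|w|)^{2\beta}\alpha.$$
Plancherel's theorem in $b$ gives
$$\|a\|_{L^2(\mu)}^2\le C\int_1^2\!\!\int|\mathcal Fg(uw)|^2(1+|w|)^{2\beta}\,dw\,du\le C\|g\|^2.$$
Since $\int\phi(z-b)e^{iub}\,db=e^{iuz}\mathcal F\phi(u)$, we have
$$g_W(x):=\int_{|w|\le W}a(\omega)\phi_\omega(x)\,d\mu=(2\pi)^{-d}\int_1^2\!\!\int_{|\xi|\le uW}\mathcal Fg(\xi)e^{i\xi\cdot x}\,d\xi\,du.$$
Thus $g_W$ is obtained from $g$ by a Fourier multiplier with values in $[0,1]$ that equals $1$ for $|\xi|\le W$. The bounded overlap of the balls and the inequality $\delta_i\ge h$ give
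$$\|g-g_W\|_{\mathcal H}\le C\sum_{l\le R}(hW)^{l-\beta}\|g\|\le C\Lambda^{-1}\|g\|.$$

All the $B_i$ lie in $B(0,2\sqrt d)$. For $|w|\le W$ and $|b|>4\sqrt d\,W$, we therefore have $|w\cdot x-b|\ge|b|/2$ on these balls, and so $\|\phi_\omega\|_{\mathcal H}\le CW^{\beta+R}e^{-|b|}$. By the Cauchy-Schwarz inequality, restricting the integral that defines $g_W$ to $\Theta$ changes it by at most $CW^{-1}\|g\|\le C\Lambda^{-1}\|g\|$ in $\mathcal H$.

*Selection.* Let $\Pi$ be the orthogonal projection onto the elements of $\mathcal H$ whose components are polynomials of degree less than $\beta$. Its rank is at most $CI$. We have
$$\int_{\mathbb R}\|D^{\mathfrak a}\phi_\omega\|_{L^2(B_i)}^2\,db\le C\delta_i^d|w|^{2|\mathfrak a|}.$$
Use the Bramble-Hilbert lemma when $\delta_i|w|\le1$, and the zero polynomial otherwise. This gives
$$(1+|w|)^{-2\beta}\int_{\mathbb R}\|\phi_\omega-\Pi\phi_\omega\|_i^2\,db\le C\delta_i^d\min\{1,(\delta_i|w|)^{2R-2\beta}\}.$$
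As $2\beta-2R=2d$, the integral of the right-hand side over $w\in\mathbb R^d$ is a constant. Summing over $i$ yields $\int\|\phi_\omega-\Pi\phi_\omega\|_{\mathcal H}^2\,d\mu\le CI$.

Now apply lem. 4 on $\Theta$ with $\lambda=1/\Lambda$ and $D=\lceil C\Lambda I\rceil$. Each selected $\phi_\omega$ is a difference of two neurons. □

**Lemma 6.** *Let $X$ be admissible and let $e$ be smooth on $\mathbb R^d$. There is $e^+\in C_c^\infty(\mathbb R^d)$ with $\|e^+\|\le C\|e\|_{\mathcal H}$, such that $e^+\ge e$ on $Q$ and all derivatives of $e^+-e$ of order less than $r$ vanish on $X$.*

*Proof.* Put $\chi_i(x)=\chi((x-z_i)/\delta_i)$ and $\Phi_i=\chi_i\prod_{j<i}(1-\chi_j)$. The functions $\Phi_i$ are nonnegative, are supported in $B_i$, and sum to $1$ near $Q$. Each ball meets a bounded number of others, all of comparable radius, so $|D^{\mathfrak a}\Phi_i|\le C\delta_i^{-|\mathfrak a|}$ for $|\mathfrak a|\le\beta$.

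Let $x_i$ be the point of $X\cap B_i$ if there is one, and $z_i$ otherwise. Let $T_i$ be the Taylor polynomial of $e$ of degree $r-1$ at $x_i$. Since $r$ is even,
$$P_i(x)=T_i(x)+C_1\delta_i^{\beta-d/2-r}\|e\|_i\,|x-x_i|^r$$
is a polynomial. By (8) and Taylor's theorem, $P_i\ge e$ on $B_i$ for a large constant $C_1$.

Set $e^+=\sum_i\Phi_iP_i$. Near $Q$, we have $e^+-e=\sum_i\Phi_i(P_i-e)\ge0$. If $a\in X$ lies in $B_i$, then $x_i=a$ by admissibility. So each term of this sum vanishes at $a$ together with its derivatives of order less than $r$.

Finally, (8) gives $|D^{\mathfrak a}(\Phi_iP_i)|\le C\delta_i^{\beta-d/2-|\mathfrak a|}\|e\|_i$ for $|\mathfrak a|\le\beta$. Since $\delta_i\le1$, it follows that $\|\Phi_iP_i\|\le C\|e\|_i$. The bounded overlap of the balls gives the norm bound. □

*Proof (thm. 5).* Fix a large constant $\Lambda$ and take the neurons of lem. 5. Starting from $g_0=g$, let $v_j$ be the approximation of $g_j$ given by that lemma, and set
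$$e_j=g_j-v_j,\qquad g_{j+1}=e_j^+.$$
By lem. 5 and 6, $\|g_{j+1}\|\le C\Lambda^{-1/2}\|g_j\|$. We choose $\Lambda$ so that this is at most $\frac12\|g_j\|$.

The coefficients of $v=\sum_jv_j$ then converge and obey the stated bound. The sum telescopes to
$$v-g=\sum_{j\ge0}(e_j^+-e_j).$$
Each term is nonnegative on $Q$, and its derivatives of order less than $r$ vanish on $X$. By (8) and the Sobolev embedding, its $C^r(Q)$ norm is at most $C2^{-j}\|g\|$. Hence $v\ge g$ on $Q$, and Taylor's theorem at $a\in X$ gives the bound on the derivatives. □

## 6 Conclusion

For $d\ge2$ and polynomially related widths, two hidden `tanh` layers approximate Sobolev balls at the exact order $(N_1N_2\ln N)^{-(m-k)/d}$, for every compact embedding. For PINNs, this gives uniform residual bounds, and the number of neurons is of smaller order than the square root of that used in [11]. These are existence results, and they do not show that training finds such networks. We leave open the size of the constants, and whether output weights beyond $\exp(N^{O(1)})$ can improve the order.

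## A Proof of the Window Decomposition

*Proof (lem. 1).* Let $\psi_0(y)=1-\tanh|y|^2$. Since $\int\psi_0>0$, there are $r_0>0$ and a real Schwartz function $\vartheta$ with $\mathcal F\vartheta\cdot\mathcal F\psi_0=1$ on $B(0,r_0)$. Until $\epsilon$ is fixed, the constants below do not depend on it.

Suppose that $u\in L^p$ has its spectrum in this ball. Then $u=\psi_0*u^\sharp$, where $u^\sharp=\vartheta*u$. Put $c_\nu=\int_{\epsilon(\nu+[0,1)^d)}u^\sharp$. Then $\|c\|_p\le C\|u\|_{L^p}$, and
$$u(x)-\sum_\nu c_\nu\psi_0(x-\epsilon\nu)=\int u^\sharp(y)\big[\psi_0(x-y)-\psi_0(x-\epsilon\lfloor y/\epsilon\rfloor)\big]\,dy.$$
The $x$-derivatives of the bracket of order at most $m+1$ are bounded by $C\epsilon(1+|x-y|)^{-d-1}$. By Young's inequality, the left-hand side has $W^{m+1,p}$ norm at most $C\epsilon\|u\|_{L^p}$.

Take a Littlewood-Paley decomposition $f=\sum_{\ell\ge0}L_\ell f$ in which $L_\ell f$ has its spectrum in $B(0,r_02^\ell)$. It satisfies the standard estimates
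$$\|L_\ell g\|_{L^p}\le C2^{-\ell j}\|g\|_{W^{j,p}}\qquad(0\le j\le m+1).$$
Set $\|f\|_*=\sup_\ell2^{\ell m}\|L_\ell f\|_{L^p}$, so that $c\|f\|_{L^p}\le\|f\|_*\le C\|f\|_{W^{m,p}}$.

Applying the previous construction to $(L_\ell f)(2^{-\ell}\cdot)$ gives $L_\ell f=\sum_\nu c_{\ell\nu}\psi_0(2^\ell\cdot-\epsilon\nu)+e_\ell$, with
$$\|c_\ell\|_p\le C2^{-\ell(m-d/p)}\|f\|_*,\qquad\|e_\ell\|_{W^{j,p}}\le C\epsilon2^{\ell(j-m)}\|f\|_*\quad(j=0,\ m+1).$$
The total remainder $e=\sum_\ell e_\ell$ therefore satisfies
$$\|L_ie\|_{L^p}\le C\epsilon\|f\|_*\Big(\sum_{\ell\ge i}2^{-\ell m}+\sum_{\ell<i}2^{\ell-i(m+1)}\Big)\le C\epsilon2^{-im}\|f\|_*.$$
Fix $\epsilon=2^{-\ell_1}$ so small that $\|e\|_*\le\frac12\|f\|_*$. Repeat the construction on the successive remainders and add the coefficients, whose bounds form a geometric series. Since $\psi_0(2^\ell x-\epsilon\nu)=\psi(2^{\ell+\ell_1}x-\nu)$, shifting the level index gives the statement. □

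## B Proof of the Lower Bound

We count sign vectors, following [15,21]. The first layer is made rational on a grid as in [3,15], and the piecewise polynomial second layer is treated as in [2]. We use Warren's theorem in the following form [18,21]: *$s\ge1$ real polynomials of degree at most $D\ge1$ in $V$ variables take at most $(8esD)^V$ sign vectors in $\{-1,0,1\}^s$.*

*Proof (thm. 2).* After a translation and a dilation, $[0,1]^d\subset\Omega$. Let $\Gamma\ge2$ be a constant to be chosen. No other constant below depends on it. Put
$$M=\lceil(\Gamma N_1N_2\ln N)^{1/d}\rceil,\qquad n=M^d,\qquad\delta=\frac1{(k+1)M}.$$
Fix $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ on $U=[\frac14,\frac34]^d$. For signs $\varsigma_\nu=\pm1$ indexed by $\nu\in\{0,\dots,M-1\}^d$, define
$$f_\varsigma(x)=c_*\delta^m\sum_\nu\varsigma_\nu\,\varphi\big(x/\delta-(k+1)\nu\big).$$
For a small constant $c_*$, we have $\|f_\varsigma\|_{W^{m,\infty}}\le1$. Suppose that every $f_\varsigma$ is within $c'\delta^{m-k}$, in $W^{k,1}$, of a network $F$ as in the statement. We derive a contradiction for $c'$ small and $\Gamma$ large.

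*Reduction to a grid.* Let
$$\mathcal DG(x)=\sum_{i=0}^k(-1)^i\binom kiG(x+i\delta e_1),\qquad x_\nu(y)=\delta((k+1)\nu+y).$$
For $y\in U$, we have $\mathcal Df_\varsigma(x_\nu(y))=c_*\delta^m\varsigma_\nu$. Writing $\mathcal DG$ as an integral of $\partial_1^kG$ over $[0,\delta]^k$ gives
$$\int_U\sum_\nu|\mathcal D(f_\varsigma-F)(x_\nu(y))|\,dy\le\delta^{k-d}\|f_\varsigma-F\|_{W^{k,1}}\le c'(k+1)^d\delta^mn.$$
For $c'$ small, there is thus a $y\in U$ at which at most $n/8$ terms of the sum exceed $c_*\delta^m/2$. Absorb the shift $\delta y$ into the biases of the first layer. The resulting network, still called $F$, satisfies
$$\varsigma_\nu\,\mathcal DF(x_\nu(0))\ge c_*\delta^m/2\quad\text{for all but at most }n/8\text{ indices }\nu.\tag{9}$$

*Replacing the second activation.* Let $T=N^A+C\ln(NM)$. Define $\tilde\sigma$ to be the sign function outside $[-T,T]$ and a polynomial of degree at most $CT^2$ inside, chosen so that $|\tilde\sigma-\tanh|\le e^{-T}$ on $\mathbb R$. This is possible by Bernstein's theorem: since $\tanh$ is bounded and analytic in a strip, polynomials of degree $D$ approximate it on $[-T,T]$ within $CTe^{-cD/T}$.

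Let $\tilde F$ be $F$ with $\tilde\sigma$ in its second layer. If the constant in $T$ is large, the bound on the output weights gives $|\mathcal D(F-\tilde F)|\le c_*\delta^m/4$. By (9), the vector $(\operatorname{sign}\mathcal D\tilde F(x_\nu(0)))_\nu$ is within Hamming distance $n/8$ of $\varsigma$. Here we count zero as positive.

*Counting.* Use as variables the numbers $e^{2\delta(w_i)_l}$ and $e^{2b_i}$, together with $a_{ji}$, $b_j'$ and $c_j$. There are $V\le CN_1N_2$ of them.

The sign vector involves at most $(k+1)n$ points of $\delta\mathbb Z^d\cap[0,1]^d$. At each of them, a neuron of the first layer equals $(\mathsf m-1)/(\mathsf m+1)$, where $\mathsf m$ is a positive monomial of degree at most $CM$. The inputs of the second layer are therefore rational functions of degree at most $CNM$, with a common positive denominator at each point.

By Warren's theorem, the comparisons of all these inputs with $\pm T$ have at most $(CNM)^{CV}$ outcomes. Once an outcome is fixed, each $\mathcal D\tilde F(x_\nu(0))$ is a rational function of degree at most $CNMT^2$ with a positive denominator. A second application of Warren's theorem bounds the total number of sign vectors by $(CNM)^{CV}$.

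A Hamming ball of radius $n/8$ has at most $2^{0.6n}$ elements. Hence $2^{0.4n}\le(CNM)^{CV}$, and so
$$\Gamma N_1N_2\ln N\le n\le CN_1N_2(\ln N+\ln\Gamma).$$
This fails for a sufficiently large constant $\Gamma$. With that choice, some $f_\varsigma$ is at distance at least $c'\delta^{m-k}\ge c(N_1N_2\ln N)^{-(m-k)/d}$ from every network in the statement. □
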